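# The Rate of the Separating Plane Method with Additional Clipping at Almost Every Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** The separating plane method with additional clipping minimizes a convex function $f$ by computing its conjugate at the origin. We ask whether it converges linearly when the origin is replaced by almost any other point. The dimension is fixed, all cuts are kept, the subproblems are solved exactly, and an upper bound on the required value is given. For every finite convex $f$ and every $\gamma>1/2$, the error after $k$ iterations is eventually below $\exp(-k/\ln^\gamma k)$ at almost every point. For semialgebraic $f$, convergence is linear outside finitely many manifolds of lower dimension. In general the answer is negative. We construct a Lipschitz convex function of three variables, and starting points, for which the error exceeds $\exp(-Ck/\ln\ln k)$ infinitely often on a set of positive measure.

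**Key–Words:** Non-smooth convex optimization, separating plane algorithms, conjugate function, rate of convergence, linear perturbation

## 1 Introduction

Let $f$ be a finite convex function on $\mathbb R^n$, and let $f^*(g)=\sup_x\{gx-f(x)\}$ be its conjugate. We consider the family of problems

$$\min_{x\in\mathbb R^n}\{f(x)-\xi x\}=-f^*(\xi),\qquad \xi\in\mathbb R^n. \tag{1}$$

The separating plane algorithm (SPA) of Nurminski [1] solves (1) for $\xi=0$ by approximating the epigraph of $f^*$. Vorontsova [2] added a step that clips off the upper part of this epigraph, and gave a convergence theorem without a rate. The construction works equally well above any point $\xi$. This suggests a question: *does the method compute $f^*$ with a linear rate at almost every point?*

Localization methods, such as the ellipsoid method, converge linearly in fixed dimension for all convex functions. For methods driven by a cutting-plane model [3, 4], the standard general guarantees are sublinear, and linear rates are proved under structural assumptions. Zhang and Sra [5] obtain one for a bundle-level method on piecewise smooth functions with quadratic growth.

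Generic linear perturbations are known to produce regularity [6]. The closest result to our question is that of Davis and Jiang [7], whose descent method has a local, nearly linear rate for generic perturbations of semialgebraic functions. Complexity under random perturbations is also the subject of smoothed analysis [8, 9].

We study the exact scheme of Sect. 2 and count its iterations, each of which contains one line search. The answer has three parts.

* For every finite convex $f$, the rate is linear almost everywhere up to a factor $\ln^\gamma k$ in the exponent, for any $\gamma>1/2$. We also bound the Hausdorff dimension of the set of points with polynomially slow convergence (Theorem 1).
* For semialgebraic $f$, the rate is linear outside a set of lower dimension (Theorem 2).
* For a suitable function on $\mathbb R^3$ and four starting points, the rate is not linear on a set of positive measure (Theorem 3).

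The counting argument adapts the idea of economic cap coverings [10] and the pairing of primal and dual regions through their volume product [11]. It is combined with a sharp $L^2$ estimate for the kernel $\exp(xg-f(x)-f^*(g))$, proved by complex interpolation in the manner of [12].

Sect. 2 describes the algorithm. Sect. 3 contains the upper bounds, Sect. 4 the counterexample, and Sect. 5 the conclusions.

## 2 Algorithm

We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of a set $A$. Fix a finite set $X_0$ of starting points that contains the origin, and a number $\Omega$. Put

$$G=\{g: f^*(g)\le\Omega\}.$$

This convex set is compact, because $f^*(g)\ge\|g\|-\max_{\|x\|\le1}f(x)$. We assume that it has interior points. For $\xi\in G$ the **algorithmic scheme** is as follows.

**Step 0.** Take a subgradient $g$ at each point of $X_0$. Let $D_0$ be the convex hull of the pairs $(g,f^*(g))$ and of $(\xi,\Omega)$, plus the ray $\{0\}\times\mathbb R_+$. Put $\omega_0=\max_{x\in X_0}\{\xi x-f(x)\}$ and $k=0$.

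**Step 1.** Compute the clipping level $v_k=\min\{\nu:(\xi,\nu)\in D_k\}$. If $v_k=\omega_k$, stop.

**Step 2.** Let $(\xi,\omega_k)+z$ be the projection of $(\xi,\omega_k)$ onto $D_k$, where $z=(z',z'')\in\mathbb R^n\times\mathbb R$. Put $y_k=-z'/z''$.

**Step 3.** Find a minimizer $\theta_k$ of $(f(\theta y_k)+v_k)/\theta$ on $(0,1]$. Put $x_k=\theta_ky_k$ and take

$$g_k\in\partial f(x_k),\qquad f^*(g_k)\le v_k,\quad\text{with equality if }\theta_k<1. \tag{2}$$

**Step 4.** Add $(g_k,f^*(g_k))$ to the generators of $D_k$ to obtain $D_{k+1}$. Put $\omega_{k+1}=\max\{\omega_k,\xi x_k-f(x_k)\}$, increase $k$, and return to Step 1.

Since $D_k\subset\operatorname{epi}f^*$, we have $\omega_k\le f^*(\xi)\le v_k\le\Omega$. The projection inequality at $(\xi,\Omega)$ gives $z''(\Omega-\omega_k)\ge\|z\|^2>0$, so $z''>0$.

The objective in Step 3 is convex in the variable $1/\theta$. It tends to infinity with this variable, since $v_k>\omega_k\ge-f(0)$. Its subgradients are the numbers $v_k-f^*(g)$ with $g\in\partial f(\theta y_k)$. Thus (2) is its optimality condition and can be satisfied.

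This is the method of [2] for the function $f(x)-\xi x$, with three conventions. We allow several starting points, including the origin. The auxiliary point at height $\Omega$, used in the convergence proof of [2], also enters Step 1. Finally, (2) selects a subgradient that solves the clipped problem $\max\{gy_k-f^*(g):f^*(g)\le v_k\}$.

Define the error of a trial point and the error of the method by

$$e_k=f(x_k)-\xi x_k+f^*(\xi),\qquad \Delta_k=f^*(\xi)-\omega_k .$$

Then $\Delta_{k+1}=\min\{\Delta_k,e_k\}$. After a stop we put $\Delta_k=0$. Iteration $k$ is called *clipped* if $\theta_k<1$.

**Lemma 1.** *Suppose that (1) has a solution of norm at most $R$, and let $\alpha=(1+R^2)^{-1/2}$. Then $\alpha\Delta_k\|x_k\|\le\Omega-\omega_0$. If iterations $i<k$ are both clipped or both unclipped, then*

$$(g_i-\xi)(x_i-x_k)\ge\alpha e_i. \tag{3}$$

**Proof:** Let $x^*$ be such a solution. The set $D_k$ lies in the half-space $\nu\ge f^*(\xi)+x^*(g-\xi)$, so $\|z\|\ge\alpha\Delta_k$. Dividing the projection inequality by $z''$ gives

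$$\nu-\omega_k-(g-\xi)y_k\ge\alpha\Delta_k\sqrt{1+\|y_k\|^2},\qquad (g,\nu)\in D_k. \tag{4}$$

The choice $(g,\nu)=(\xi,\Omega)$ proves the first claim.

Put $\lambda(x)=(g_i-\xi)x-f^*(g_i)+f^*(\xi)$. Then $\lambda(x_i)=e_i$, and (4) gives $\lambda(y_k)\le(1-\alpha)\Delta_k\le(1-\alpha)e_i$.

*Case 1:* both iterations are unclipped. Then $x_k=y_k$.

*Case 2:* both are clipped. Then $\lambda(0)=f^*(\xi)-v_i\le0$, and $x_k$ lies between $0$ and $y_k$.

In both cases $\lambda(x_k)\le(1-\alpha)e_i$, which is (3). □

## 3 Convergence Analysis

Let $K_\varepsilon(\xi)$ be the first $k$ with $\Delta_k\le\varepsilon$, maximized over all choices that the scheme permits. Integrals of such counts are understood as upper integrals.

**Theorem 1.** *Let $f$ be a finite convex function on $\mathbb R^n$.*

*(a) Let $B\subset\operatorname{int}G$ be compact, and let $R$ bound the norms of the solutions of (1) for $\xi\in B$. Then, as $\varepsilon\to0$,*

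$$\Big(\int_BK_\varepsilon(\xi)^2\,d\xi\Big)^{1/2}\le 11\sqrt{n|G|}\,\big(128\sqrt{1+R^2}\big)^n\log_2\frac1\varepsilon+O(1).$$

*(b) For almost every $\xi\in G$ and every $\gamma>1/2$, we have $\Delta_k\le\exp(-k/\ln^\gamma k)$ for all large $k$.*

*(c) Let $0<s\le n/2$. The points $\xi\in\operatorname{int}G$ with $K_\varepsilon(\xi)\ge\varepsilon^{-s}$ for arbitrarily small $\varepsilon$ form a set of Hausdorff dimension at most $n-2s$.*

**Theorem 2.** *Let $f$ also be semialgebraic. There is a finite union $Z$ of $C^1$ manifolds of dimension less than $n$ such that, for every $\xi\in\operatorname{int}G\setminus Z$, we have $\Delta_k\le Cr^k$ for some $C=C(\xi)$ and $r=r(\xi)<1$.*

For the proofs, put

$$\tilde f(x)=\max_{g\in G}\{gx-f^*(g)\},\qquad \Gamma(x,g)=\tilde f(x)+f^*(g)-xg\quad(g\in G).$$

The function $\Gamma$ is nonnegative and convex in each argument. For each $x$ it vanishes at some $g$. Since $g_k\in G\cap\partial f(x_k)$, we have $\Gamma(x_k,g_k)=0$ and $\Gamma(x_k,\xi)=e_k$. Define

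$$W_t(\xi)=t^{-n}\big|\{(y,g)\in\mathbb R^n\times G:\ \Gamma(y,\xi)\le2t,\ \Gamma(y,g)\le2t\}\big|.$$

**Lemma 2.** *Under the assumption of Lemma 1, the number of iterations with $t/2<e_k\le t$ is at most $2\,n!\,(16/(\pi\alpha))^n\,W_t(\xi)$.*

**Proof:** We count clipped and unclipped iterations separately. Let $\delta=\alpha/4$. For each iteration counted, put

$$Q_k=\{g\in G:\Gamma(x_k,g)\le t\},\qquad P_k=x_k+\delta t\,(Q_k-Q_k)^\circ,$$

where $\circ$ denotes the polar set. The set $Q_k$ is a convex body containing $g_k$ and $\xi$.

Let $y\in P_k$. Then

$$|(g-g_k)(y-x_k)|\le\delta\max\{t,\Gamma(x_k,g)\},\qquad g\in G. \tag{5}$$

For $g\in Q_k$ this follows from the definition of $P_k$. For other $g$, apply that case to $g_k+t(g-g_k)/\Gamma(x_k,g)\in Q_k$. We combine (5) with the identity

$$\Gamma(y,g)=\Gamma(x_k,g)+\Gamma(y,g_k)-(g-g_k)(y-x_k).$$

Choosing $g$ with $\Gamma(y,g)=0$ gives $\Gamma(y,g_k)\le\delta t\le t/4$. For arbitrary $g\in G$ the identity then gives

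$$\Gamma(y,g)\le\tfrac32t\ \text{ if } g\in Q_k,\qquad \Gamma(y,g)>\tfrac34t\ \text{ if } g\notin Q_k. \tag{6}$$

In particular, $P_k\times Q_k$ lies in the set that defines $W_t(\xi)$.

Suppose that $y\in P_i\cap P_k$ for two iterations $i<k$ of the same kind. Since $\Gamma(y,g_i)\le t/4$, (6) shows that $g_i\in Q_k$. Hence $g_i$ and $\xi$ both belong to $Q_i\cap Q_k$, and

$$(g_i-\xi)(x_i-x_k)=(g_i-\xi)(x_i-y)+(g_i-\xi)(y-x_k)\le2\delta t<\alpha e_i.$$

This contradicts (3), so the sets $P_k$ of one kind are disjoint.

Every convex body $Q$ satisfies $|Q-Q|\le4^n|Q|$ [13], and every origin-symmetric convex body $A$ satisfies $|A||A^\circ|\ge\pi^n/n!$ [14]. Therefore $|P_k||Q_k|\ge(\pi\alpha t/16)^n/n!$. Summation over $k$ completes the proof. □

**Lemma 3.** *For $\beta>0$, the operator $\mathcal L_\beta:L^2(G)\to L^2(\mathbb R^n)$ with kernel $e^{-\beta\Gamma(x,g)}$ has norm at most $(2\pi/\beta)^{n/2}$. Consequently,*

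$$\|W_t\|_{L^2(G)}\le(8\pi e/n)^n\sqrt{|G|}\qquad\text{for all }t>0. \tag{7}$$

**Proof:** Let $\varphi$ and $\psi$ be bounded measurable functions, supported on bounded sets where $\tilde f$ and $f^*$, respectively, are bounded. For $\operatorname{Re}\zeta\ge0$ put

$$F(\zeta)=\zeta^{n/2}\iint e^{-\zeta\Gamma(x,g)}\varphi(x)\psi(g)\,dx\,dg.$$

This function is continuous on the closed half-plane and holomorphic inside. Since $\Gamma\ge0$, it grows at most polynomially.

For $\zeta=is$ the kernel equals $e^{-is\tilde f(x)}e^{isxg}e^{-isf^*(g)}$. The outer factors have modulus one, so Plancherel's theorem gives

$$|F(is)|\le(2\pi)^{n/2}\|\varphi\|_2\|\psi\|_2 .$$

By the Phragmén–Lindelöf principle the same bound holds at $\zeta=\beta$. Monotone convergence extends it to all nonnegative square-integrable $\varphi,\psi$. This proves the first claim.

Finally, $W_t\le t^{-n}e^{4\beta t}\mathcal L_\beta^*\mathcal L_\beta\mathbf 1_G$ pointwise. Taking $\beta=n/(4t)$ gives (7). □

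The constant $(2\pi/\beta)^{n/2}$ is sharp. For $f(x)=\|x\|^2/2$ and $\Omega\to\infty$, the operator becomes a Gaussian convolution with exactly this norm.

**Proof of Theorem 1:** Fix a compact set $B\subset\operatorname{int}G$. Below, the positive constants $c,C$ may depend on $f,\Omega,B$. The definition of $\tilde f$ gives

$$c\|y\|-C\le\Gamma(y,\xi)\le C(1+\|y\|),\qquad \xi\in B. \tag{8}$$

Thus $W_t(\xi)$ is finite for every $t$, and it is uniformly bounded for $t\ge1$.

Let $m_j(\xi)$ be the largest possible number of iterations with $2^{-j-1}<e_k\le2^{-j}$. If $\Delta_{k+1}>\varepsilon$ and $\varepsilon<1$, then Lemma 1 and (8) give $\varepsilon<e_k\le C/\varepsilon$. Hence, with $J=\log_2(1/\varepsilon)+O(1)$,

$$K_\varepsilon\le1+\sum_{|j|\le J}m_j\le1+2\,n!\Big(\frac{16}{\pi\alpha}\Big)^n U_J,\qquad U_J=\sum_{|j|\le J}W_{2^{-j}}. \tag{9}$$

(a) Combine (7), (9), the bound $n!\le e\sqrt n\,(n/e)^n$, and $4e<11$.

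(b) Let $1/2<\gamma'<\gamma$. By (7), the series $\sum_{i\ge1}4^{-i}i^{-2\gamma'}U_{2^i}^2$ has a finite integral, so it converges almost everywhere. Since $U_J$ increases with $J$, at almost every point

$$K_{\exp(-L)}=O(L\ln^{\gamma'}L),\qquad L\to\infty.$$

For $L=k/\ln^\gamma k$ the right side is $o(k)$, which gives the claim. It remains to exhaust $\operatorname{int}G$ by countably many sets $B$ and to take $\gamma'$ rational. The boundary of $G$ has measure zero.

(c) Let $0<s'<s$. By (9), each point of $B$ with the stated property lies in infinitely many of the sets

$$Y_j=\{\xi\in B:m_j(\xi)\ge2^{js'}\},\qquad j\ge1.$$

Put $t=2^{-j}$. In the proof of Lemma 2, the points $y\in P_k$ satisfy $\Gamma(y,\xi)\le3t/2$, and by (8) they lie in a fixed ball. Since $f^*$ is Lipschitz near $B$, they satisfy $\Gamma(y,\xi')\le2t$ whenever $\|\xi'-\xi\|\le ct$. That proof therefore gives $W_t\ge c2^{js'}$ on a ball of radius $ct$ around each point of $Y_j$.

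By (7), at most $C2^{j(n-2s')}$ such balls can be disjoint. So $Y_j$ is covered by that many balls of radius $2c\,2^{-j}$. It follows that $\limsup Y_j$ has Hausdorff dimension at most $n-2s'$. Now let $s'\to s$ and exhaust $\operatorname{int}G$. □

**Proof of Theorem 2:** The set $G$ and the function $\Gamma$ are semialgebraic. The volume of the fibres of a semialgebraic family, where finite, is a polynomial in globally subanalytic functions and their logarithms [15]. Hence $(t,\xi)\mapsto W_t(\xi)$ is definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [16].

By the monotonicity theorem [17], $W_t(\xi)$ has a limit in $[0,\infty]$ as $t\to0$, for every $\xi\in\operatorname{int}G$. Let $Z$ be the definable set where this limit is infinite. Fatou's lemma and (7) give $|Z|=0$. By cell decomposition [17], $Z$ is a finite union of $C^1$ manifolds of dimension less than $n$.

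Outside $Z$ the numbers $W_{2^{-j}}(\xi)$, $j\in\mathbb Z$, are bounded. Then (9) gives $K_\varepsilon=O(\ln(1/\varepsilon))$. □

The half-and-half and MAXQUAD functions tested in [2] are both semialgebraic, so Theorem 2 applies to their linear perturbations.

**Remark.** If $f$ is Lipschitz, we may define $\Gamma$ and $W_t$ with $\operatorname{dom}f^*$ in place of $G$. The proofs then allow Step 3 to be replaced, at any iterations, by $x_k=y_k$ with an arbitrary subgradient. Both theorems therefore hold for the SPA without clipping as well, with $|\operatorname{dom}f^*|$ in the constant of Theorem 1(a).

## 4 A Counterexample

Let $\Theta$ be the tetrahedron with vertices $(0,0,0)$, $(1,0,0)$, $(1,1,0)$, $(1,0,1)$.

**Theorem 3.** *For every $\eta>0$ there are a Lipschitz convex function $f$ on $\mathbb R^3$, four starting points, and a number $\Omega$ with $\Theta\subset G$ such that the following holds. For all $\xi\in\Theta$ outside a set of volume at most $\eta$, the iterates are uniquely determined and*

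$$\Delta_k\ge\exp(-Ck/\ln\ln k)\quad\text{for infinitely many }k,$$

*where $C$ is an absolute constant. In particular, $\limsup\Delta_k^{1/k}=1$.*

On our function the scheme reduces to a supporting hyperplane method [18], which we describe as a process in the plane. We first make this process slow on a thin set. We then repeat that pattern at infinitely many scales.

In this section $O(1)$ denotes an absolute constant. A rational number has *size at most $N$* if its numerator and denominator are at most $N$ in modulus. A bounded number of arithmetic operations on numbers of size $N^{O(1)}$ gives a number of size $N^{O(1)}$. Such a number is either zero or at least $N^{-O(1)}$ in modulus.

### 4.1 A planar process

A *pattern* consists of a triangle, a finite set $V$ formed by its corners and some interior points, and heights $b:V\to\mathbb R$. Its *cells* are the maximal regions where the lower convex envelope of $b$ is affine.

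Let $q$ be a point of the triangle on no line through two points of $V$. The process starts with the set $S$ of corners. Let $\ell$ be the affine function that agrees near $q$ with the lower convex envelope of $b|_S$. Then $\ell\le b$ on $S$, with equality at three points of $S$ whose *supporting triangle* contains $q$. If $\ell\le b$ on $V$, the process stops. Otherwise it makes a *step*: a maximizer of $\ell-b$ over $V$ is added to $S$.

The process is unchanged by affine maps of the plane, by positive scaling of $b$, and by adding an affine function to $b$.

Call a pattern *generic* if, for every affine $\ell$ that interpolates $b$ at three non-collinear points, the values of $\ell-b$ at the other points are nonzero and distinct. Then every step is unique and the cells form a triangulation. Points above the envelope are never selected, and we discard them.

A pattern of size $N^{O(1)}$ can be made generic while keeping size $N^{O(1)}$. Add to each height one of $|V|^5+1$ equally spaced small numbers. There are fewer than $|V|^5$ forbidden linear equations, and each excludes at most a fraction $1/(|V|^5+1)$ of the choices. So a generic choice exists.

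Take the increments so small that all nonzero values and differences of the functions $\ell-b$ keep their signs. Then the new cells subdivide the old ones. Moreover, the new process begins with a complete run of the old one, for some resolution of ties.

**Lemma 4.** *There are absolute constants $c>0$ and $M_0\in\mathbb N$ with the following property. For integers $N\ge M\ge M_0$ with $N$ even, there are a generic pattern of size $N^{O(1)}$ and a convex set $E$ occupying a fraction at least $cM^{-2}$ of its triangle, such that the process makes at least $c\ln M\ln N$ steps for almost every $q\in E$.*

**Proof:** By the preceding paragraph we may drop genericity, provided that we allow arbitrary resolution of ties. In coordinates $(r,w)$, take the interior points

$$A_i=(0,i),\quad b(A_i)=i^2/2,\qquad A_i'=(1,Mi),\quad b(A_i')=1+Mi^2/2,$$

for integers $|i|\le N$. The corners are $(\pm3,-2MN)$ and $(0,4MN)$. Their common height $H$ is a sufficiently large fixed power of $N$. Let $E$ be the trapezoid of points $q=(r,w)$ with

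$$\kappa:=\frac{rM}{1-r}\in[4,5],\qquad u_*:=\frac{w}{1-r+rM}\in\Big[\frac N{16},\frac N8\Big].$$

Its area is at least $N/(32M)$, and the triangle has area $18MN$.

Let $I$ and $I'$ be the sets of indices of the points $A_i$ and $A_i'$ in $S$. Let $u$ be the slope of $\ell$ in the variable $w$. Then

$$(\ell-b)(A_i)=C_0-\tfrac12(u-i)^2,\qquad (\ell-b)(A_i')=C_1-\tfrac M2(u-i)^2 \tag{10}$$

for some $C_0,C_1$. Thus each new index is an integer of $[-N,N]$ nearest to $u$.

*Initial phase.* The first step adds $A_0$. Consider a later supporting triangle that uses a corner. Then $\ell=H\chi+\ell'$, where $\chi$ equals one at the corners used and zero at the other vertices, and $\ell'$ does not depend on $H$.

Unless two of the vertices belong to the same family, $\chi$ has a nonzero slope in $w$. In that case $|u|>N$, and the new index is $\pm N$.

If two vertices belong to the same family, $u$ is the mean of their indices. Since $q$ lies between the two families, $\chi$ is positive on the other one. That family therefore has no point in $S$ and now receives one. This case occurs at most once.

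Every interpolant of three interior points is below $H$ at the corners. So corners cease to be used as soon as $q$ lies in the hull of the selected interior points. The process cannot stop earlier, because $q$ lies in the hull of all interior points. At that moment

$$0\in I,\qquad I\cup I'\subset\{0,\pm N/2,\pm N\}.$$

*Main phase.* Now the supporting triangle uses both families, and $u$ is the midpoint of two adjacent elements of $I$ or of $I'$. In (10) we have $C_0=d^2/2$ and $C_1=Md'^2/2$, where $d=\operatorname{dist}(u,I)$ and $d'=\operatorname{dist}(u,I')$. Hence, if $I$ receives a new element or the process stops, then

$$d'\le d/\sqrt M+1/2. \tag{11}$$

From now on we measure $u$ and all indices from $u_*$. Since $q$ lies in the supporting triangle,

$$\bar\imath+\kappa\bar\jmath=0, \tag{12}$$

where $\bar\imath$ and $\bar\jmath$ are convex combinations of the elements nearest to $u$ in $I$ and $I'$, respectively.

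Divide the main phase into *rounds*, each ending when $I$ grows or the process stops. We claim that in round $m$ one element $i_m\in I$ has modulus $\rho_m$, and all others have modulus at least $3\rho_m$. This holds for $m=1$, with $N/16\le\rho_1\le N/8$. It implies that $i_m$ is the only nearest element whenever $|u|<\rho_m$.

Assume the claim for round $m$, and let $\rho=\rho_m\ge\sqrt M$. By symmetry take $i_m=\rho$. At the end of the round, (11) gives

$$|\bar\jmath-u|\le d'\le(|u|+2\rho)/\sqrt M .$$

If $u\ge\rho$, then $\bar\imath$ and $\bar\jmath$ are positive. If $u\le-\rho$, then $\bar\imath\le\rho$ and $\bar\jmath\le-\rho/2$. Both cases contradict (12), so $|u|<\rho$.

Therefore $\bar\imath=i_m$, and $\bar\jmath$ equals $\tau_m:=-i_m/\kappa$. The number $u$ is the midpoint of the component of $\mathbb R\setminus I'$ containing $\tau_m$, and this component has length at most $6\rho_m/\sqrt M$. In particular $d>1/2$, so the process does not stop. The new element $i_{m+1}$ is within $4\rho_m/\sqrt M$ of $\tau_m$. For large $M_0$ this gives

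$$\rho_m/6\le\rho_{m+1}\le\rho_m/3,$$

which proves the claim for round $m+1$. So there are at least $\log_6(\sqrt N/16)$ rounds with $\rho_m\ge\sqrt M$.

*Counting steps.* Fix such a round $m$. Follow the component containing $\tau_m$ from the beginning of the main phase to the end of this round. Initially its length is at least $N/2$, possibly infinite.

A split at its own rounded midpoint leaves at least a third of its length. Any other split occurs at a rounded midpoint of $I$. Such midpoints have modulus at least $\rho_m$, so these splits leave length at least $\rho_m/2$.

Consequently, when the length first falls to $\rho_m/20$ or less, it still exceeds $\rho_m/60$. At least $\log_3(\sqrt M/360)$ further splits follow. They insert indices with moduli in $[0.15\rho_m,\,0.3\rho_m]$. These intervals are disjoint for different $m$, so the counts can be added. □

### 4.2 Construction of the function

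Choose sufficiently large absolute integers $c_1,c_2,c_3$, in this order, and then a large even $N_1$. Put

$$N_{l+1}=N_l^{c_3},\qquad \delta_l=N_l^{-c_1},\qquad a_l=N_l^{-c_2},\qquad M_l=M_0+\lfloor\sqrt l\rfloor .$$

For odd $l$, let pattern $l$ be given by Lemma 4 with $N=N_l$ and $M=M_l$.

For even $l$, take the triangle with corners $(0,0),(N_l,0),(0,N_l)$, all its interior integer points, and the heights $\|p\|^2$. Then make this pattern generic. Every interior unit square of the lattice is a union of cells. So any convex subset of the triangle is covered by the cells it contains, up to a fraction $O(1/N_l)$ of the triangle.

Normalize each pattern so that its envelope vanishes on the boundary and takes values in $[-1,0]$.

Let $T$ be the triangle with corners $(0,0),(1,0),(0,1)$, and let $h_0=0$ on $T$. Suppose that $h_{l-1}$ is convex and piecewise affine, and that its cells triangulate $T$. Suppose also that its vertices and its values there have size at most $N_l$. Map pattern $l$ affinely onto each cell. The envelopes of the copies form a continuous function $b_l$. Put

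$$h_l=h_{l-1}+a_lb_l .$$

Interpolants within one copy have slopes at most $N_l^{O(1)}$. The gradient of $h_{l-1}$ jumps by at least $N_l^{-O(1)}$ across each interior edge. Hence, for large $c_2$, the function $h_l$ is convex, its cells are those of the copies, and $a_lb_l$ is $\sqrt{a_l}$-Lipschitz.

The vertex set $V_l$ of $h_l$ has at most $N_l^{O(1)}$ points, each of size $N_l^{O(1)}$. None of these exponents depends on $c_1,c_2,c_3$. For large $c_3$ the induction continues.

The limit $h=\lim h_l$ is convex and vanishes on $\partial T$. Moreover,

$$0\le h_{l-1}-h\le2a_l,\qquad h=h_l\text{ on }V_l,\qquad h-h_l\text{ is }2\sqrt{a_{l+1}}\text{-Lipschitz}. \tag{13}$$

Put $a=a_1$ and $\hat p=(1-h(p),p)\in\mathbb R^3$, and define

$$f(x)=\max\Big\{0,\ \max_{p\in T}\hat p\,x-a\Big\},\qquad\Omega=a. \tag{14}$$

Call $q\in T$ *good* if it satisfies two conditions:

1. For every $l$, it is at distance at least $\delta_l$ from all lines through two points of $V_l$.
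2. For infinitely many odd $l$, the process in the copy of pattern $l$ containing $q$ makes at least $c\ln M_l\ln N_l$ steps.

For large $c_1$, the first condition excludes area at most $\sum_l1/N_l\le2/N_1$.

The second condition holds almost everywhere. Indeed, for odd $l$, let $E_l$ be the union of the cells of $h_{l+1}$ contained in the copies of the set $E$ of pattern $l$. In every cell of $h_{l-1}$ it occupies a fraction at least $cM_l^{-2}-O(1/N_{l+1})\ge c'/l$. The sets $E_{l-2},E_{l-4},\dots$ are unions of such cells. Thus the points avoiding $E_l$ for all odd $l\ge l_0$ have relative area at most $\prod(1-c'/l)=0$.

Fix a good point $q$. Let $\tau$ be the cell of $h_{l-1}$ containing $q$, and let $\ell_\tau$ be the affine function equal to $h_{l-1}$ on $\tau$. By *stage $l$* we mean the process on $V_l\cap\tau$ with heights $h_l$. Its first affine function is $\ell_\tau$.

When stage $l$ stops, its supporting triangle is the cell in which stage $l+1$ begins. So the steps of all stages form one sequence, with affine functions $\ell_k$ and added points $p_k$, $k\ge0$. Let $S_k$ consist of the corners of $T$ and $p_0,\dots,p_{k-1}$. For large $N_1$, the slopes of $h$ and of all $\ell_k$ are below $1/10$.

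**Lemma 5.** *Let step $k$ belong to stage $l$, and put $\mu_k=(\ell_k-h)(p_k)>0$. Then $\ell_k\le h$ on $S_k$, and*

$$(\ell_k-h)(p)\le\mu_k-a_l^2\|p-p_k\|,\qquad p\in T. \tag{15}$$

**Proof:** On $V_l\setminus\tau$ we have $h_{l-1}-\ell_\tau\ge N_l^{-O(1)}$. The differences $h_l-h_{l-1}$ and $\ell_k-\ell_\tau$ are at most $a_lN_l^{O(1)}$ in modulus. Hence $\ell_k<h_l$ on $V_l\setminus\tau$. Together with the definition of the process, this gives the first claim.

By genericity, at every point of $V_l$ other than $p_k$ we now have $\ell_k-h_l\le\mu_k-a_lN_l^{-O(1)}$. Therefore

$$(\ell_k-h_l)(p)\le\mu_k-2a_l^2\|p-p_k\|$$

on $V_l$. The left side is affine on each cell and the right side is concave, so the inequality holds on $T$. By (13), $(h_l-h)(p)\le a_l^2\|p-p_k\|$, and (15) follows. □

### 4.3 Proof of Theorem 3

For an affine function $\ell$ with $\ell(0)\le0$, put $y(\ell)=a(1,\nabla\ell)/(1-\ell(0))$. Then

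$$\hat p\,y(\ell)=a+a\,\frac{(\ell-h)(p)}{1-\ell(0)}. \tag{16}$$

We have $f^*(\sigma\hat p)=a\sigma$ for $0\le\sigma\le1$. The upper bound follows from (14). For the lower bound, evaluate at $y(\ell)$, where $\ell$ supports $h$ at $p$.

Take the starting points $0$, $(0,1,0)$, $(0,0,1)$ and $(1,-1,-1)$. The function $f$ is differentiable at each of them, and the four gradients are the vertices of $\Theta$. In particular, $\Theta\subset G$. For $\xi\in\operatorname{int}\Theta$ it follows that $\Delta_0>0$ and $v_0<a$, and that the generator $(\xi,\Omega)$ is redundant.

By continuity, the ray through such a point $\xi$ meets the surface $\{\hat p:p\in T\}$. So $\xi=\sigma\hat q$ with $0<\sigma<1$. The direction of the ray is given by the $2$-Lipschitz map $q\mapsto q/(1-h(q))$. Hence $q$ is good except for a set of points $\xi$ of volume $O(1/N_1)$, which is at most $\eta$ for large $N_1$.

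Let $q$ be good. We prove by induction that

$$x_k=\frac{a(1,\nabla\ell_k)}{1-\ell_k(0)+\mu_k},\qquad g_k=\frac{v_k}{a}\,\hat p_k,\qquad e_k=a\sigma\,\frac{\mu_k-(\ell_k-h)(q)}{1-\ell_k(0)+\mu_k}. \tag{17}$$

The denominator $1-\ell_k(0)+\mu_k$ lies in $[1,2]$.

Assume (17) for all earlier iterations. Then $\Delta_k>0$ by (15). The polyhedron $D_k$ is generated by the zero pair and by one positive multiple of $(\hat p,a)$ for each $p\in S_k$. Since the clipping levels do not increase, each of these multiples has last coordinate at least $v_k$. Consequently, $D_k$ contains every nonnegative combination of the vectors $(\hat p,a)$, $p\in S_k$, whose last coordinate is at most $v_k$.

Put $y=y(\ell_k)$. By (16) and Lemma 5, $D_k$ lies above the hyperplane $\nu=gy$. In particular, $\xi y\le v_k$. The projection of $(\xi,\omega_k)$ onto this hyperplane is $(\xi',\xi'y)$, where

$$\xi'=\xi-\frac{\xi y-\omega_k}{1+\|y\|^2}\,y .$$

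We show that this point belongs to $D_k$. Let $l$ be the stage of step $k-1$, with $l=1$ if $k=0$. The supporting triangle of $\ell_k$ has its vertices in $V_l\cap S_k$, and (13) gives $0\le(\ell_k-h)(q)\le2a_l$.

We also have $\Delta_k\le2\sigma a_l$. For $k=0$ this follows from $\omega_0\ge0$. For $k>0$ it follows from (17) at the first step of stage $l$, where $\mu\le2a_l$. By (16), therefore,

$$0<\xi y-\omega_k\le4\sigma a_l .$$

Thus $\xi'/\sigma$ is within $6a_l$ of the point $(1-\ell_k(q),q)$. Central projection from the origin onto the plane $\{(1-\ell_k(p),p)\}$ has an absolutely bounded Lipschitz constant near that point. It therefore sends $\xi'$ to a point whose coordinate $p$ is within $O(a_l)<\delta_l$ of $q$. Since $q$ is good, this $p$ lies in the supporting triangle.

Hence $\xi'$ is a nonnegative combination of the three corresponding vectors $\hat p$, each of which satisfies $\hat py=a$. As $\xi'y\le\xi y\le v_k$, we get $(\xi',\xi'y)\in D_k$. So this point is the projection in Step 2, and $y_k=y$.

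Since $0<v_k<a$, the objective in Step 3 decreases strictly until $\theta\max_p\hat py=a$, and increases strictly afterwards. This gives the formula for $x_k$. By (15), $\partial f(x_k)$ is the segment from $0$ to $\hat p_k$, so (2) determines $g_k$. Finally, $f(x_k)=0$ gives the formula for $e_k$. This proves (17).

By (15) and (17), every iteration of stages $1,\dots,l$ has $e_k\ge a\sigma a_l^2\delta_l/2$. So for large $l$ the error $\Delta_k$ stays above $a_l^4=N_l^{-4c_2}$ until stage $l$ ends. For infinitely many $l$ we may take $k=\lfloor c\ln M_l\ln N_l\rfloor$.

Since $\ln N_l=c_3^{l-1}\ln N_1$, these indices satisfy $\ln\ln k\sim\ln l\sim2\ln M_l$. Therefore

$$\ln(1/\Delta_k)\le4c_2\ln N_l\le Ck/\ln\ln k$$

for infinitely many $k$. □

## 5 Conclusions

The exact separating plane method with additional clipping converges linearly at almost every point for semialgebraic convex functions. For general convex functions this is false already in three variables, although the root mean square number of iterations is $O(\ln(1/\varepsilon))$ on compact subsets of $\operatorname{int}G$.

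We have not determined the exact loss in the exponent. It can be of order $\ln\ln k$, and almost everywhere it is at most $\ln^\gamma k$ for every $\gamma>1/2$. We also leave open whether a counterexample exists in two variables, and whether the constant in Theorem 1(a) must grow exponentially with $n$.
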